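\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\Reg}{\mathsf{R}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}

\begin{document}

\title{Ranking While Learning: Sharp Regret for Budget-Limited Crowdsensing with Time-Varying Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsensing platform with budget $B$ selects at most one worker per round. Each worker has a cost in a fixed range $[1,c_{max}]$ and a capacity that may be as small as one. Its sensing ability is an unknown function of an $M$-dimensional context. Li et al.\ (2021) analyzed static contexts and left time-varying contexts open. We settle the case where the context trajectories are arbitrary but fixed in advance, and the ability function is H\"older with known exponent $\alpha\le1$ and known constant $L\ge3$. For horizons between $2B$ and a polynomial in $B$, the minimax regret against a clairvoyant is
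\[
B/e+\widetilde\Theta\big(B^{\frac{\alpha+M}{2\alpha+M}}\big),
\]
with an upper bound that does not depend on the number of workers. More generally, we determine the exact trade-off between the competitive ratio and the linear additive loss, with the same second-order term. In particular, when a positive lower bound on ability per unit cost is known, the optimal ratio for known abilities is attained at the optimal learning rate, up to logarithms, even with unit capacities. The main tool is a concentration inequality which shows that the Ranking algorithm for edge-weighted matching tolerates weights and prices computed from its own past decisions, provided that they have a short description.
\end{abstract}

\begin{IEEEkeywords}
Multi-armed bandits, online matching, worker selection, crowdsensing
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A crowdsensing platform often has more workers than it can afford to try, and each of them can contribute only a few samples. It then cannot learn the workers' sensing abilities one by one. Li, Zhao, Yu, Cheng and Lv~\cite{Li} proposed to learn how ability depends on \emph{context} instead. Their algorithm CAWS partitions the context space into hypercubes and keeps one confidence bound per hypercube, while respecting a total budget and the workers' capacities.

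Their analysis takes the contexts to be static. In mobile sensing, however, contexts such as the distance to the task keep changing. Li et al.\ tested CAWS on taxi trajectories against a benchmark that sees the trajectories in advance, and they named competitive algorithms for this setting as their open problem. The platform now faces two uncertainties. It does not know which contexts are good, and it does not know whether a worker used now would have been worth more later.

Online matching offers two ways to hedge against the second uncertainty. \emph{Balancing} raises the price of a worker as its capacity is consumed. It can be combined with bandit learning~\cite{Cheung}, but its guarantee approaches the optimal ratio only as the capacities grow. \emph{Ranking} gives each unit of capacity a secret random price. It is optimal at every capacity when the values are known and there is no shared budget~\cite{KVV,Ma}. Its analysis varies one random price while holding everything else fixed. That step fails in our setting, because the estimated abilities and the residual budget depend on past selections, and hence on all the prices. This leads to the question: \emph{can a platform with a shared budget and small worker capacities attain the optimal competitive guarantee and the optimal learning rate together?}

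We show that it can, with an algorithm that we call \emph{Context-Aware Ranking} (CAR). The results below assume trajectories fixed in advance, costs in a fixed range $[1,c_{max}]$, and known H\"older parameters $\alpha\le1$ and $L\ge3$. The horizon lies between $2B$ and a polynomial in $B$, and a tilde hides logarithmic factors.
\begin{itemize}
\item For each fixed $\rho\in(0,1]$, the minimax shortfall from a $\rho$-fraction of the clairvoyant revenue is
\[
\rho e^{-1/\rho}B+\widetilde\Theta\big(B^{\frac{\alpha+M}{2\alpha+M}}\big).
\]
We also find the leading constant when ability per unit cost is known to be at least $\ell\in(0,1)$. It vanishes at the ratio $\rho_\ell$ that solves $\ell^{-\rho}=e(1-\rho)$. This ratio is already optimal with known abilities and no shared budget (Theorem~\ref{thm:main}).
\item Without such a lower bound on ability, we find the best ratio compatible with an additive loss $B^\gamma$. It is $(1+o(1))/((1-\gamma)\ln B)$ for $\frac{M}{\alpha+M}<\gamma<1$, and it is polynomially small for $\gamma<\frac{M}{\alpha+M}$ (Theorem~\ref{thm:phase}).
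\item We prove that the error in the primal--dual analysis of edge-weighted Ranking has a Poisson-type tail (Lemma~\ref{le:mgf}). The guarantee of Ranking therefore holds at once for exponentially many sequences of estimates. CAR updates its estimates so rarely that this covers every sequence it can produce.
\end{itemize}

Sec.~\ref{sec:sys} sets up the problem and Sec.~\ref{sec:algo} describes CAR. Sec.~\ref{sec:analysis} states and proves the results. Sec.~\ref{sec:rel} discusses earlier work and Sec.~\ref{sec:con} concludes. The appendices prove two auxiliary lemmas and the lower bounds.

\section{System Model and Problem Description}\label{sec:sys}
\subsection{System Model}
There are $N$ workers. Worker $i$ costs $c_i\in[1,c_{max}]$ per selection and can be selected at most $\tau_i$ times, where $\tau_i$ is a positive integer. The budget is $B\ge2c_{max}$. The platform knows these quantities.

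In round $t=1,\dots,T$, a set $\mathcal N(t)$ of workers is present, and each $i\in\mathcal N(t)$ reports a context $\phi_i(t)\in[0,1]^M$. These sets and contexts form the \emph{trajectories}. They are arbitrary, are fixed before the first round, and are revealed one round at a time.

The platform either selects one present worker or skips the round. Skipping must be allowed, since otherwise an initial stretch of worthless contexts could exhaust the budget. Selecting $i$ yields an observed reward in $[0,1]$. Its mean, given the past and the platform's random choices, is $\mu(\phi_i(t))$ for an unknown function $\mu:[0,1]^M\to[0,1]$.

\begin{assumption}[H\"older condition]\label{ap:holder}
For known $L>0$ and $\alpha\in(0,1]$, we have $|\mu(x)-\mu(x')|\le L\|x-x'\|^\alpha$ for all $x,x'$, where $\|\cdot\|$ is the Euclidean norm.
\end{assumption}

\begin{assumption}[Density floor]\label{ap:floor}
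For a known $\ell\in[0,1)$, we have $\mu(\phi_i(t))\ge\ell c_i$ whenever $i\in\mathcal N(t)$.
\end{assumption}

With $\ell=0$, Assumption~\ref{ap:floor} imposes no restriction.

\subsection{Problem Description}
A clairvoyant who knows $\mu$ and the trajectories obtains
\begin{align*}
\OPT=\max\ &\sum_{t}\sum_{i\in\mathcal N(t)}\mu(\phi_i(t))\,x_{it}\\
\text{s.t. }&\sum_{i,t}c_ix_{it}\le B,\qquad
\sum_tx_{it}\le\tau_i\ \ \forall i,\qquad
\sum_ix_{it}\le1\ \ \forall t,\qquad x_{it}\in\{0,1\}.
\end{align*}
An online algorithm must satisfy the same constraints on every run. Let $\ALG$ be its expected total reward, so that $\ALG\le\OPT\le B$. For $\rho\in(0,1]$, the \emph{minimax $\rho$-regret} is
\[
\Reg_\rho(B,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \big(\rho\,\OPT-\ALG\big).
\]
Algorithms may be randomized. The supremum is over all $N$, costs, capacities, trajectories and reward distributions that satisfy the assumptions. Thus $\Reg_1$ is the ordinary minimax regret, and $\Reg_\rho$ is the least additive loss with which an algorithm can be $\rho$-competitive.

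The answer involves the constants
\begin{equation}\label{eq:a}
\ell_*=\max\{\ell,e^{-1/\rho}\},\qquad
a=a(\rho,\ell)=\frac{\ell_*^{\,1-\rho}}{e}-(1-\rho)\ell_*.
\end{equation}
For $\ell>0$, let $\rho_\ell\in(0,1)$ be the unique root of $\ell^{-\rho}=e(1-\rho)$, and let $\rho_0=0$. We call $\rho\in(0,1]$ \emph{admissible} if $\rho\ge\rho_\ell$. If $\ell_*=e^{-1/\rho}$, then $a=\rho e^{-1/\rho}$. Otherwise $a=(\ell/e)(\ell^{-\rho}-e(1-\rho))$. Hence $a\ge0$ for admissible $\rho$, and
\[
a(1,\ell)=1/e,\qquad a(\rho,0)=\rho e^{-1/\rho},\qquad a(\rho_\ell,\ell)=0\quad(\ell>0).
\]

\section{Algorithm}\label{sec:algo}
CAR takes an admissible $\rho$, an integer $d\ge1$ and a number $\eta\in(0,1]$. It does not need to know $T$. Let $G=\{0,1/d,\dots,1\}$.

\emph{Indices.} As in~\cite{Li}, the context space is cut into $K=d^M$ hypercubes of side $1/d$. On each of them $\mu$ varies by at most $\Delta=L(\sqrt M/d)^\alpha$. For a hypercube $Q$, let $n_Q$ be the number of samples taken in $Q$ so far and $\bar r_Q$ their average. The index $U_Q$ starts at $1$. It is recomputed only when $n_Q$ reaches one of $1,2,4,\dots$, by the rule
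\begin{equation}\label{eq:index}
\widetilde U_Q=\frac{\eta\bar r_Q+\Lambda/n_Q}{1-e^{-\eta}}+\Delta,\qquad
U_Q=\min\big\{1,\lceil d\widetilde U_Q\rceil/d\big\},\qquad \Lambda=\ln(2KB).
\end{equation}

\emph{Prices.} Worker $i$ is given $\tau_i$ \emph{tickets}, and each selection uses one of them. A ticket $u$ inherits the cost $c_u$, the presence and the context of its worker. It also draws a private \emph{seed} $y_u$, uniformly from $[0,1]$. Seeds are turned into prices by the function
\begin{equation}\label{eq:phi}
\Phi(z)=\begin{cases}
\dfrac{\ell_*}{\rho}\big(e^{z-z_0}-1+\rho\big),&0\le z\le z_0,\\[1ex]
e^{(z-1)/\rho},&z_0\le z\le1,
\end{cases}
\qquad z_0=1+\rho\ln\ell_*\in[0,1).
\end{equation}

\emph{Level.} The shared budget is protected by a level $w\in G$, which acts as a common floor on the seeds. Let $B'=B-c_{max}$, and let $C(g)$ be the total cost of the used tickets whose seeds are at most $g$. Then
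\begin{equation}\label{eq:level}
w=\max\{g\in G:\ C(g)\ge gB'\}.
\end{equation}
The level starts at $0$ and never decreases. The price of ticket $u$ is $c_u\Phi(\max\{y_u,w\})$. Algorithm~\ref{alg:car} uses the ticket whose index exceeds its price by the most.

\begin{algorithm}[htb]
\KwIn{$\{c_i,\tau_i\}_{i=1}^N$, $B$, $c_{max}$, $L$, $\alpha$, $\ell$, $\rho$, $d$, $\eta$}
Draw independent seeds $y_u$ for all tickets\;
Set $w=0$, and set $n_Q=0$ and $U_Q=1$ for every $Q$\;
\For{$t=1,2,\dots$}{
 For each present unused ticket $u$, compute the \emph{surplus} $U_Q-c_u\Phi(\max\{y_u,w\})$, where $Q$ contains the current context of $u$\;
 \If{some surplus is positive}{
  Use the ticket of largest surplus, breaking ties by a fixed order of the tickets\;
  Observe the reward and update $n_Q$ and $\bar r_Q$ for that ticket's hypercube $Q$\;
  If $n_Q$ is a power of two, recompute $U_Q$ by (\ref{eq:index})\;
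  Recompute $w$ by (\ref{eq:level})\;
 }
}
\caption{Context-Aware Ranking (CAR).}\label{alg:car}
\end{algorithm}

The tickets enforce the capacities. The budget is respected as well. If $w=1$, every price is at least $1$ and nothing is selected. A selection therefore requires $C(1)<B'$, and it leaves the total cost below $B$. In particular, there are at most $B$ selections, and each index is recomputed at most $J=\lfloor\log_2B\rfloor+1$ times.

\section{Analysis}\label{sec:analysis}
The loss of CAR has three sources. Hedging against future trajectories costs $aB$. The indices overestimate the abilities. Finally, the indices and the level depend on the seeds. The main work is to show that the third source costs no more than the second, up to a logarithm.

We first record the properties of $\Phi$ that we need. By (\ref{eq:phi}), $\Phi$ is increasing, convex, continuously differentiable and piecewise smooth, and
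\[
\Phi(0)=a/\rho\ge0,\qquad\Phi(1)=1,\qquad\Phi'(1)=1/\rho,\qquad
\Phi'=\Phi+(1/\rho-1)\max\{\Phi,\ell\}.
\]
The last identity implies, for $c>0$, that
\begin{equation}\label{eq:price}
\rho\big(v-c\Phi(z)+c\Phi'(z)\big)\le v
\qquad\text{whenever }v\ge c\max\{\Phi(z),\ell\}.
\end{equation}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Fix $M$, $\alpha\in(0,1]$, $L\ge3$, $c_{max}$, $\ell\in[0,1)$ and an admissible $\rho$. There are constants $\kappa_1,\kappa_2>0$, depending only on these parameters, such that for all sufficiently large $B$ and all $T\ge2B$,
\[
\kappa_1B^{\frac{\alpha+M}{2\alpha+M}}\ \le\ \Reg_\rho(B,T)-a(\rho,\ell)B\ \le\ \kappa_2B^{\frac{\alpha+M}{2\alpha+M}}\ln B\ln T.
\]
CAR attains the upper bound with $d=\lceil B^{1/(2\alpha+M)}\rceil$ and $\eta=d^{-\alpha}$. The lower bound already holds for unit costs, unit capacities and Bernoulli rewards.
\end{theorem}

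When $\ell=0$, every constant ratio comes with a linear loss. The next theorem describes the ratios that are compatible with a sublinear one.

\begin{theorem}\label{thm:phase}
Fix $M$, $\alpha\in(0,1]$, $L\ge3$, $c_{max}$, $k>1$ and $\gamma\in[0,1)$. Let $\ell=0$ and $2B\le T\le B^k$, and put $\rho^*=\sup\{\rho\in(0,1]:\Reg_\rho(B,T)\le B^\gamma\}$. As $B\to\infty$,
\[
\rho^*=\begin{cases}
\dfrac{1+o(1)}{(1-\gamma)\ln B},&\gamma>\frac{M}{\alpha+M},\\[2ex]
O\Big(B^{-\frac12\left(\frac{M}{\alpha+M}-\gamma\right)}\Big),&\gamma<\frac{M}{\alpha+M}.
\end{cases}
\]
\end{theorem}

\subsection{Detailed Proof}\label{ssec:proof}
Both results follow from an upper bound (Theorem~\ref{thm:upper}) and three lower bounds (Theorem~\ref{thm:lower}).

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ap:holder} and~\ref{ap:floor}, for every admissible $\rho$, every $d\ge1$, every $\eta\in(0,1]$ and every $T$, CAR satisfies
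\[
(\rho-3\eta)\OPT-\ALG\le aB+\Big(4\Delta+\frac2d\Big)B+\frac{11KJ\ln(3KBT)}{\eta}+2c_{max}+1.
\]
\end{theorem}

Let $\mathcal U$ be the set of tickets that CAR uses, and let $W$ be the final level. For $u\in\mathcal U$, let $U_u$, $\mu_u$ and $z_u=\max\{y_u,w\}$ be its index, its true mean and its effective seed at the moment of selection. The next two lemmas deal with the indices and the level. They are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{le:learn}
There is an event $\mathcal G$ of probability at least $1-1/B$ on which $U_Q\ge\mu(x)$ for all $Q$, all $x\in Q$ and all rounds, and
\[
\sum_{u\in\mathcal U}U_u\le(1+2\eta)\sum_{u\in\mathcal U}\mu_u+\Big(4\Delta+\frac1d\Big)B+\frac{5KJ\Lambda}{\eta}.
\]
\end{lemma}

\begin{lemma}\label{le:level}
On every run,
\[
\rho B\Phi(W)\le aB+\rho\sum_{u\in\mathcal U:\,y_u\le W}c_u\Phi'(z_u)+\frac Bd+2c_{max}.
\]
\end{lemma}

\emph{Scripts.} The \emph{script} of a run lists the values of all indices and of the level at the start of each round, together with the final level $W$. Let $\Pi$ be the set of scripts that CAR can produce.

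A script is determined by the following data. For each hypercube and each of its $J$ possible updates, we record either ``never'' or a round and a value in $G$. This gives at most $3Td$ options per update. For each of the $d$ positive points of $G$, we record either ``never'' or the round in which the level first reaches or passes it. This gives at most $2T$ options per point. Since $d\le KJ$,
\begin{equation}\label{eq:count}
\ln(1+|\Pi|)\le2KJ\ln(3Td).
\end{equation}

Fix an optimal clairvoyant solution and assign distinct tickets to its selections. Let $O$ be the set of these tickets. For $u\in O$, let $t_u$ be the round in which the clairvoyant uses $u$, and let $v_u\in[\ell c_u,1]$ be the mean reward of that selection. The rounds $t_u$ are distinct, $\sum_{u\in O}v_u=\OPT$, and $\sum_{u\in O}c_u\le B$.

Now fix a script $\pi\in\Pi$, with final level $W$. For $S\subseteq O$, let $\run(S)$ be the following process. The tickets of $O\setminus S$ are deleted. The selection rule of Algorithm~\ref{alg:car} is applied to all remaining tickets, but the indices and the level are read from $\pi$. This process is a deterministic function of the seeds, and it need not respect the budget. Let $\beta^S_t$ be the surplus of the ticket it uses in round $t$, with $\beta_t^S=0$ if it uses none. We write $S-u$ for $S\setminus\{u\}$.

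The following property is standard for Ranking~\cite{DJK,MT}.

\begin{lemma}\label{le:delete}
Fix the seeds, and let $u\in S\subseteq O$.
\begin{enumerate}
\item[(a)] Every ticket other than $u$ that is used in $\run(S)$ is used in $\run(S-u)$. At most one ticket is used in $\run(S-u)$ but not in $\run(S)$.
\item[(b)] $\beta_t^S\ge\beta_t^{S-u}$ for every $t$.
\item[(c)] If $\run(S)$ never uses $u$, the two runs make the same choices.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_t$ and $A'_t$ be the sets of undeleted, unused tickets at the start of round $t$ in $\run(S)$ and $\run(S-u)$. We claim that $A'_t\subseteq A_t$ and $|A_t\setminus A'_t|\le1$. This holds for $t=1$.

A ticket has the same surplus in both runs. So if $\run(S)$ uses nothing or a ticket of $A'_t$ in round $t$, then $\run(S-u)$ does the same, and the difference of the two sets is unchanged. Otherwise $\run(S)$ uses the only ticket of $A_t\setminus A'_t$. Then $A_{t+1}=A'_t$, which contains $A'_{t+1}$ and has at most one more element. This proves the claim.

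Taking $t=T+1$ gives (a), and the inclusion gives (b). If $u$ is never used, the first case applies in every round, which gives (c).
\end{proof}

For $u\in O$ and $s\in[0,1]$, define
\[
g_u(s)=\rho c_u\Phi'(s)\,\I\big(s>W,\ c_u\Phi(s)<v_u\big).
\]
By (\ref{eq:price}), $0\le g_u\le v_u\le1$. For $u\in S\subseteq O$, put
\[
q_u^S=g_u(y_u)\,\I\big(u\text{ is used in }\run(S)\big),\qquad
\bar q_u^S=\int_0^1q_u^S\,dy_u,
\]
where the script and all other seeds are held fixed in the integral. Finally, let
\[
Z_\pi=\sum_{u\in O}\big(\bar q_u^O-q_u^O\big).
\]
The next lemma is the primal--dual argument of~\cite{DJK,Ma}, written for a single seed vector. Its error term is $Z_\pi$.

\begin{lemma}\label{le:dual}
Suppose that, for every $u\in O$, the script $\pi$ gives $u$ an index of at least $v_u$ in round $t_u$. Then for every seed vector,
\[
\rho\,\OPT\le\rho\sum_t\beta_t^O+\rho B\Phi(W)+\sum_{u\in O}q_u^O+Z_\pi.
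\]
\end{lemma}
\begin{proof}
Fix $u\in O$ and all seeds except $y_u$. The number $\beta'=\beta^{O-u}_{t_u}\ge0$ does not depend on $y_u$.

Suppose that $y_u>W$ and $c_u\Phi(y_u)<v_u-\beta'$. Then $\run(O)$ uses $u$. Indeed, if it did not, Lemma~\ref{le:delete}(c) would give $\beta^O_{t_u}=\beta'$. But $u$ would be present and unused in round $t_u$ with surplus at least $v_u-c_u\Phi(y_u)>\beta'$, contradicting the selection rule.

Since $c_u\Phi(1)\ge1\ge v_u$, it follows that
\[
\bar q_u^O\ge\rho c_u\int_W^1\Phi'(s)\,\I\big(c_u\Phi(s)<v_u-\beta'\big)\,ds
=\rho\big(v_u-\beta'-c_u\Phi(W)\big)_+.
\]
By Lemma~\ref{le:delete}(b), $\beta^O_{t_u}\ge\beta'$ for every value of $y_u$. Therefore $\rho v_u\le\rho\beta^O_{t_u}+\rho c_u\Phi(W)+\bar q_u^O$. Summing over $u\in O$ proves the lemma.
\end{proof}

For a fixed script, $\E Z_\pi=0$, which is all that the classical analysis needs. The script of CAR depends on the seeds, so we need a bound on the upper tail of $Z_\pi$. This is the key step.

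\begin{lemma}\label{le:mgf}
For every fixed $\pi\in\Pi$ and every $\lambda\ge0$,
\[
\E\,e^{\lambda Z_\pi}\le\exp\Big(\frac{\OPT}{3}\big(e^{3\lambda}-1-3\lambda\big)\Big).
\]
\end{lemma}
\begin{proof}
For $u\in S\subseteq O$, let
\[
f_u^S=v_u+\bar q_u^S-q_u^S,\qquad X_S=\sum_{u\in S}f_u^S,\qquad v(S)=\sum_{u\in S}v_u.
\]
We have $0\le f_u^S\le2$, and the integral of $f_u^S$ over $y_u$ is $v_u$. Moreover, $X_{S-u}$ does not depend on $y_u$.

We first bound the effect of deleting $u$. By Lemma~\ref{le:delete}(a), $q_{u'}^S\le q_{u'}^{S-u}$ for every $u'\in S-u$ and every seed vector. Integrating over $y_{u'}$ gives $\bar q_{u'}^S\le\bar q_{u'}^{S-u}$. By the same lemma, for each seed vector there is at most one $u'\in S-u$ with $q_{u'}^{S-u}\ne q_{u'}^S$. Hence
\begin{equation}\label{eq:onesided}
X_S-X_{S-u}=f_u^S+\sum_{u'\in S-u}\big(\bar q_{u'}^S-\bar q_{u'}^{S-u}\big)+\sum_{u'\in S-u}\big(q_{u'}^{S-u}-q_{u'}^S\big)\le2+0+1=3.
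\end{equation}

Let $m_S(\lambda)=\E\,e^{\lambda X_S}$. Using $f_u^S\ge0$ and (\ref{eq:onesided}), and then integrating over $y_u$, we obtain for $\lambda\ge0$
\[
m_S'(\lambda)=\sum_{u\in S}\E\big[f_u^Se^{\lambda X_S}\big]
\le e^{3\lambda}\sum_{u\in S}\E\big[f_u^Se^{\lambda X_{S-u}}\big]
=e^{3\lambda}\sum_{u\in S}v_u\,m_{S-u}(\lambda).
\]
Put $h_S(\lambda)=\exp\big(v(S)(e^{3\lambda}-1)/3\big)$. We show that $m_S\le h_S$ on $[0,\infty)$ by induction on $|S|$. Both sides equal $1$ for $S=\emptyset$. For nonempty $S$, the induction hypothesis gives $m_{S-u}\le h_{S-u}\le h_S$. Thus $m_S'\le e^{3\lambda}v(S)h_S=h_S'$, and $m_S(0)=h_S(0)=1$. This completes the induction. The lemma follows because $Z_\pi=X_O-\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Z^*=\max\{0,\max_{\pi\in\Pi}Z_\pi\}$ and $\lambda=\eta/3$. Since $e^\eta-1-\eta\le\eta^2$, Lemma~\ref{le:mgf} gives $\E\,e^{\lambda Z^*}\le(1+|\Pi|)\exp(\eta^2\OPT/3)$. By Jensen's inequality and (\ref{eq:count}),
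\begin{equation}\label{eq:zstar}
\E Z^*\le\eta\,\OPT+\frac{6KJ\ln(3Td)}{\eta}.
\end{equation}

Consider a run of CAR in the event $\mathcal G$, and let $\pi$ be its script. For this script and the actual seeds, $\run(O)$ makes exactly the selections of CAR. Hence
\[
\sum_t\beta_t^O=\sum_{u\in\mathcal U}\big(U_u-c_u\Phi(z_u)\big),\qquad
\sum_{u\in O}q_u^O\le\rho\sum_{u\in\mathcal U:\,y_u>W}c_u\Phi'(z_u),
\]
where we used that $z_u=y_u$ when $y_u>W$. By Lemma~\ref{le:learn}, $\pi$ satisfies the hypothesis of Lemma~\ref{le:dual}. That lemma holds for every seed vector, so it applies although $\pi$ depends on the seeds. Together with Lemma~\ref{le:level}, it yields
\[
\rho\,\OPT\le aB+\frac Bd+2c_{max}+Z^*+\sum_{u\in\mathcal U}\rho\big(U_u-c_u\Phi(z_u)+c_u\Phi'(z_u)\big).
\]
Every used ticket has $U_u>c_u\Phi(z_u)$, and on $\mathcal G$ it also has $U_u\ge\mu_u\ge\ell c_u$. By (\ref{eq:price}), the last sum is at most $\sum_{u\in\mathcal U}U_u$. Lemma~\ref{le:learn} now shows that, on $\mathcal G$,
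\[
\rho\,\OPT\le aB+(1+2\eta)\sum_{u\in\mathcal U}\mu_u+\Big(4\Delta+\frac2d\Big)B+\frac{5KJ\Lambda}{\eta}+2c_{max}+Z^*.
\]
The right side is nonnegative and $\rho\,\OPT\le B$. So the inequality holds on every run once $B\,\I(\mathcal G^c)$ is added to the right side. We take expectations and use (\ref{eq:zstar}), $\mathbb P(\mathcal G^c)\le1/B$ and $\E\sum_{u\in\mathcal U}\mu_u=\ALG\le\OPT$. Both $\Lambda$ and $\ln(3Td)$ are at most $\ln(3KBT)$, and the theorem follows.
\end{proof}

The lower bounds are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $L\ge3$ and $T\ge2B$, and let $\rho$ be admissible.
\begin{enumerate}
\item[(a)] $\Reg_\rho(B,T)\ge aB-3$.
\item[(b)] There is $\kappa_1=\kappa_1(M,\alpha,\rho,\ell)>0$ such that $\Reg_\rho(B,T)\ge aB+\kappa_1B^{\frac{\alpha+M}{2\alpha+M}}$ for all sufficiently large $B$.
\item[(c)] If $\ell=0$, then $\Reg_\rho(B,T)\ge\frac18\rho^2\lfloor B\rfloor^{\frac{M}{\alpha+M}}-1$.
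\end{enumerate}
All three parts use unit costs and Bernoulli rewards. Parts (a) and (b) also use unit capacities.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}(b). With the stated $d$ and $\eta$, each of $\eta\,\OPT$, $\Delta B$, $B/d$ and $K/\eta=d^{M+\alpha}$ is $O(B^{(\alpha+M)/(2\alpha+M)})$. Also $J\ln(3KBT)=O(\ln B\ln T)$. The upper bound now follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Suppose that $\gamma>M/(\alpha+M)$, and let $\hat\rho=1/((1-\gamma)\ln B)$. Run CAR with $\rho=\hat\rho$, $d=\lceil B^{1/(\alpha+M)}\rceil$ and $\eta=1/\ln^2B$. Then $aB=\hat\rho B^\gamma$, and the other terms on the right side of Theorem~\ref{thm:upper} are $O(B^{M/(\alpha+M)}\ln^4B)$. For large $B$ the total is at most $B^\gamma$, so $\rho^*\ge\hat\rho-3\eta=(1-o(1))\hat\rho$.

Conversely, fix $\epsilon>0$. For $\rho\ge(1+\epsilon)\hat\rho$, Theorem~\ref{thm:lower}(a) gives $\Reg_\rho(B,T)\ge\hat\rho B^{1-(1-\gamma)/(1+\epsilon)}-3$. This exceeds $B^\gamma$ for large $B$.

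Finally, by Theorem~\ref{thm:lower}(c), $\Reg_\rho(B,T)\le B^\gamma$ implies $\rho^2\le8(B^\gamma+1)\lfloor B\rfloor^{-M/(\alpha+M)}$. This proves the second case.
\end{proof}

\subsection{Discussion}
\emph{The exponent $M/(\alpha+M)$.} For static contexts, Li et al.\ state a regret bound of order $B^{M/(\alpha+M)}\ln B$. Its constant contains the inverse square of an instance-dependent gap, so it is not a worst-case rate. Theorem~\ref{thm:phase} gives their exponent a worst-case meaning: it is the threshold for the additive loss at which logarithmic competitive ratios become possible. The granularity $d$ used in that proof is the one they chose.

\emph{Workers that react to the platform.} Some restriction on the trajectories is necessary. Suppose that two fresh workers of ability, cost and capacity one appear in a round. In the next round only the selected one returns, or an arbitrary one if neither was selected. The platform earns at most $1$ from the pair, and the clairvoyant earns $2$. Repeating this gives regret $\lfloor B/2\rfloor$, which exceeds $B/e$ by a linear amount.

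The trajectories may, however, react to the indices and the level. Suppose that the presence and contexts in each round are a fixed function of the script so far, and that Assumption~\ref{ap:floor} always holds. Each script $\pi$ then determines its own trajectories and its own optimum $\OPT_\pi$. Lemma~\ref{le:mgf}, applied to those trajectories, gives $\E\exp\big(\frac\eta3(Z_\pi-\eta\,\OPT_\pi)\big)\le1$. We use $Z_\pi-\eta\,\OPT_\pi$ in place of $Z_\pi$ in the definition of $Z^*$. The same proof then gives Theorem~\ref{thm:upper} with $\OPT$ replaced by its expectation.

\section{Related Work}\label{sec:rel}
Budget-limited selection of unknown workers was first treated with one estimate per worker, for example in~\cite{Han,Rangi}. Contexts are used in~\cite{Muller} with a separate budget for each task, and in~\cite{Li} with a total budget and capacities. Gaucher~\cite{Gaucher} obtains sharp rates under a margin condition for a static pool of arms that can each be pulled once. Huang, Liu and Xu~\cite{Huang} study workers whose performance improves with experience. The exponent $(\alpha+M)/(2\alpha+M)$ is the usual one for nonparametric bandits~\cite{Kleinberg,RZ}, and the random signs in Appendix~\ref{app:lower} follow the construction of~\cite{RZ}. Adversarial bandits with knapsacks~\cite{ISSS} also lead to logarithmic competitive ratios. There the benchmark is a fixed distribution over arms or policies, and every resource needs a large budget.

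Ranking and the triangular hard instance are due to Karp, Vazirani and Vazirani~\cite{KVV}. Vertex weights were added in~\cite{AGKM}, and the primal--dual analysis comes from~\cite{DJK}. Two papers are closest to ours.

Ma and Simchi-Levi~\cite{Ma} obtain optimal weight-dependent ratios for known edge values without a shared budget. Our selection rule is their Multi-price Ranking with a floor on the seeds. The function $\Phi$ solves a differential equation of the kind they derive, and $\rho_\ell$ is their ratio for an interval of values.

Cheung, Ma, Simchi-Levi and Wang~\cite{Cheung} combine balancing with learning. They also prove a lower bound in which a competitive loss and a learning loss add up, as they do in Theorem~\ref{thm:lower}(b). For one reward value per resource and minimum capacity $b$, their ratio is
\[
\frac{1-1/e}{(1+b)(1-e^{-1/b})},
\]
which equals $1/2$ at $b=1$. Theorem~\ref{thm:main} has no capacity-dependent factor, and $\rho_\ell\to1-1/e$ as $\ell\to1$. Their model allows random consumption of resources. Ours does not, because a selected worker is always paid.

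Several other ingredients have precedents. The level (\ref{eq:level}) adapts the water levels of Hathcock et al.~\cite{Hathcock} to random seeds, and exponential prices are standard for online knapsacks~\cite{ZCL}. The constants $1/e$ and $\rho e^{-1/\rho}$ already arise from the prophet inequalities of Hill and Kertz~\cite{HK} for one choice from a bounded dependent sequence. The union bound over scripts is the description-length argument of adaptive data analysis~\cite{Dwork}.

Mihail and Tr\"obst~\cite{MT} prove tail bounds for unweighted Ranking and for a modified vertex-weighted Ranking, using bounded differences of the matching value. With edge weights, one seed can change the weight collected in every round along a long alternating path. Lemma~\ref{le:mgf} avoids this difficulty by bounding the error of the dual certificate, for which the one-sided inequality (\ref{eq:onesided}) suffices. Its differential inequality is in the spirit of size-bias concentration~\cite{GG}.

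\section{Conclusion and Future Work}\label{sec:con}
We have studied budget-limited worker selection with time-varying contexts, for trajectories fixed in advance and known H\"older parameters with $L\ge3$. We determined the leading term of the minimax $\rho$-regret exactly for every admissible $\rho$, and the second term up to a factor $O(\ln B\ln T)$. Unequal costs, a shared budget and unknown abilities leave the leading term unchanged, even when each worker can be used only once.

It remains open whether the logarithmic gap can be closed, and in particular whether the dependence on $T$ can be removed. Our results are worst-case and we have run no experiments. It would be useful to know which realistic mobility models allow sublinear regret against the clairvoyant.

\appendices
\section{Proofs of Lemmas~\ref{le:learn} and~\ref{le:level}}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{le:learn}]
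A variable $r\in[0,1]$ with mean $\mu$ satisfies $\E\,e^{sr}\le\exp((e^s-1)\mu)$ for every real $s$. Fix $Q$, and let $r_j$ and $\mu_j$ be the reward and the conditional mean of the $j$-th sample taken in $Q$. With sums over the samples taken in $Q$ so far, the processes
\[
\exp\Big((1-e^{-\eta})\sum_j\mu_j-\eta\sum_jr_j\Big)
\quad\text{and}\quad
\exp\Big(\eta\sum_jr_j-(e^\eta-1)\sum_j\mu_j\Big)
\]
are nonnegative supermartingales that start at $1$. By Ville's maximal inequality, each ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Let $\mathcal G$ be the event that none of these $2K$ processes does. Then $\mathbb P(\mathcal G^c)\le1/B$.

Consider an update of $U_Q$ on $\mathcal G$. Let $\bar\mu$ be the average of $\mu_1,\dots,\mu_{n_Q}$, and let $x\in Q$, so that $|\bar\mu-\mu(x)|\le\Delta$. The first process gives $\widetilde U_Q\ge\bar\mu+\Delta\ge\mu(x)$. Hence $U_Q\ge\mu(x)$, as is also true of the initial value $1$. The second process gives
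\[
U_Q\le e^\eta\bar\mu+\frac{2\Lambda}{(1-e^{-\eta})n_Q}+\Delta+\frac1d
\le(1+2\eta)\mu(x)+4\Delta+\frac1d+\frac{4\Lambda}{\eta n_Q},
\]
where we used $e^\eta\le1+2\eta\le3$ and $1-e^{-\eta}\ge\eta/2$.

The index computed at $n_Q=2^j$ is in force for at most $2^j$ selections in $Q$. So the terms $4\Lambda/(\eta n_Q)$ add up to at most $4KJ\Lambda/\eta$ over all selections. The first selections of the hypercubes have index $1$ and contribute at most $K\le KJ\Lambda/\eta$. There are at most $B$ selections, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:level}]
Let $D=\{u\in\mathcal U:y_u\le W\}$, and write $c(\cdot)$ for the total cost of a set of tickets. By (\ref{eq:level}), $c(D)\ge WB'$. Also $z_u\le W$ for all $u\in D$.

Fix $x\in[0,W]$, and let $g$ be the least point of $G$ with $g\ge x$. Suppose that some used ticket has $z_u<g$, and consider the last one. It was selected while $w<g$, so $C(g)<gB'$ at that moment. All earlier tickets with $z_u<g$ have seeds below $g$ and are counted in this value of $C(g)$. Therefore, whether or not such a ticket exists,
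\[
c(\{u\in D:z_u<x\})\le gB'+c_{max}\le xB'+B/d+c_{max}.
\]
Since $\Phi'(0)\ge0$, $\Phi''\ge0$ and $\int_0^W\Phi''\le1/\rho$, we obtain
\begin{align*}
\sum_{u\in D}c_u\Phi'(z_u)
&=\Phi'(0)\,c(D)+\int_0^W\Phi''(x)\,c(\{u\in D:z_u\ge x\})\,dx\\
&\ge B'\Big(W\Phi'(0)+\int_0^W(W-x)\Phi''(x)\,dx\Big)-\frac{B/d+c_{max}}{\rho}\\
&=B'\big(\Phi(W)-\Phi(0)\big)-\frac{B/d+c_{max}}{\rho}.
\end{align*}
Multiply by $\rho$, and use $\rho\Phi(0)=a$ and $\rho(B-B')(\Phi(W)-\Phi(0))\le c_{max}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $n=\lfloor B\rfloor$. In each part we fix an arbitrary algorithm and bound its average $\rho$-regret over a random instance that is drawn before the first round. Each instance uses at most $2n\le T$ rounds, and no worker is present afterwards.

\subsection{Part (a)}
Put $s_0=e^{-z_0}$ and $p=\ell_*s_0$. By (\ref{eq:a}), $a=p-(1-\rho)\ell_*$. Define
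\[
v(s)=\min\{1,\max\{\ell_*,p/s\}\}\quad(0<s\le1),\qquad v_j=v(j/n).
\]
There are $n$ workers of unit cost and unit capacity. Time is divided into phases $j=n,n-1,\dots,1$. In phase $j$ there are $j$ workers present. At its end one of them, chosen uniformly at random, leaves for good. Phase $j$ has one round if $j>s_0n$, and two rounds otherwise.

Define the folding map
\[
F(x)=(1-|2x_1-1|,\,x_2,\dots,x_M),
\]
and let $\mu_0(x)=1-|2x_1-1|$. Then $|\mu_0(x)-\mu_0(x')|\le\min\{1,2\|x-x'\|\}\le2\|x-x'\|^\alpha$. Choose any points $\xi'_j\in[0,1]^{M-1}$; there is nothing to choose if $M=1$. All present workers have context $(v_j/2,\xi'_j)$ in the first round of phase $j$. They have context $(1-v_j/2,\xi'_j)$ in its second round, if there is one. Under $\mu_0$, both contexts have ability $v_j\ge\ell$.

Let $k_j$ be the expected number of selections in phase $j$. Given the history up to the departure that ends phase $j$, the worker who stays longest is uniform among the $j$ workers present. That worker is selected at most once, so $\sum_jk_j/j\le1$. Moreover, $v_j\le pn/j+(\ell_*-pn/j)_+$. The positive part vanishes unless $j>s_0n$, and in that case $k_j\le1$. Comparing monotone sums with integrals, we get
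\begin{align*}
\sum_jv_jk_j&\le pn+n\int_{s_0}^1\Big(\ell_*-\frac ps\Big)ds+1=n(\ell_*-pz_0)+1,\\
\sum_jv_j&\ge n\int_0^1v(s)\,ds-1=n\Big(\ell_*+\frac{p(1-z_0)}{\rho}\Big)-1.
\end{align*}
Consequently,
\begin{equation}\label{eq:base}
\rho\sum_jv_j-\sum_jv_jk_j\ge an-2\ge aB-3.
\end{equation}
Under $\mu_0$ the algorithm earns $\sum_jv_jk_j$ on average. The clairvoyant earns at least $\sum_jv_j$ by selecting, in each phase, the worker who is about to leave. This proves (a).

\subsection{Part (b)}
We perturb the instance of part (a). Implied constants depend only on $M,\alpha,\rho,\ell$, and $n$ is large. Fix a closed interval $I\subset(\ell_*,1)$ of positive length, and let $m=\lceil n^{1/(2\alpha+M)}\rceil$. Cut $[0,1]^M$ into cells of side $1/m$. Call a cell \emph{active} if its projection on the first coordinate lies in $I$.

For a constant $\kappa\in(0,1/2]$ to be chosen, let
\[
b(\xi)=\kappa m^{1-\alpha}\operatorname{dist}(\xi,\partial P)
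\]
if $\xi$ lies in an active cell $P$, and let $b(\xi)=0$ otherwise. Draw independent uniform signs $\sigma_P$, independently of the departures, and define
\[
\mu_\sigma(x)=\mu_0(x)+\operatorname{sgn}(2x_1-1)\,\sigma_P\,b(F(x)),
\]
where $P$ is a cell containing $F(x)$.

\emph{The assumptions hold.} The perturbation vanishes when $F(x)$ is on a cell boundary, and also near $x_1=1/2$. Since $F$ is $2$-Lipschitz, the perturbation is $2\kappa m^{1-\alpha}$-Lipschitz. It is bounded in absolute value by $\kappa m^{-\alpha}/2$. So its values at $x$ and $x'$ differ by at most
\[
\kappa m^{-\alpha}\min\{1,2m\|x-x'\|\}\le\|x-x'\|^\alpha.
\]
Thus $\mu_\sigma$ satisfies Assumption~\ref{ap:holder} with constant $3$. For large $n$, all perturbed values lie in a fixed compact subinterval of $(\ell_*,1)$. Hence $\mu_\sigma$ takes values in $[0,1]$, and Assumption~\ref{ap:floor} holds.

\emph{Counting phases.} Let $\xi'_j$ cycle through the $m^{M-1}$ cell centers of the grid of side $1/m$ on $[0,1]^{M-1}$. Put $\xi_j=(v_j,\xi'_j)$ and $b_j=b(\xi_j)$. Within $I$ we have $v_j=pn/j$, so consecutive values are $\Theta(1/n)$ apart. As $m=o(n)$, each grid interval inside $I$ contains $v_j$ for $\Theta(n/m)$ consecutive phases, and so does its middle half. Each active cell therefore contains $\xi_j$ for $O(n/m^M+1)=O(m^{2\alpha})$ phases. A phase with $v_j$ in such a middle half has $b_j\ge\kappa m^{-\alpha}/4$, and hence
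\begin{equation}\label{eq:sumb}
\sum_jb_j=\Omega(\kappa nm^{-\alpha}).
\end{equation}

\emph{The clairvoyant.} A phase with $b_j>0$ has $v_j>\ell_*$, so it has two rounds. Their means are $v_j+b_j$ and $v_j-b_j$, in an order determined by the sign of the cell of $\xi_j$. Selecting the departing worker in the better round gives $\OPT\ge\sum_j(v_j+b_j)$.

\emph{The algorithm.} Fix an active cell $P$, the other signs and the departures. Flipping $\sigma_P$ changes the mean reward in $O(m^{2\alpha})$ rounds, by at most $\kappa m^{-\alpha}$ in each. The affected means are bounded away from $0$ and $1$. By the chain rule, the Kullback--Leibler divergence between the two laws of the whole history is $O(\kappa^2)$. By Pinsker's inequality, we can fix $\kappa$ so that their total variation distance is at most $\rho/2$. Then, for every round $t$,
\[
\big|\E\big[\sigma_P\,\I(\text{a worker is selected in round }t)\big]\big|\le\rho/4.
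\]
A phase has at most two rounds. So the average reward of the algorithm is at most $\sum_jv_jk_j+\frac\rho2\sum_jb_j$, where $k_j$ is now also averaged over the signs.

The departures are independent of the signs, so (\ref{eq:base}) remains valid. The average $\rho$-regret is therefore at least $aB-3+\frac\rho2\sum_jb_j$. By (\ref{eq:sumb}) and the choice of $m$, this proves (b).

\subsection{Part (c)}
Let $m=\lceil(4n/\rho)^{1/(\alpha+M)}\rceil$ and $\epsilon=m^{-\alpha}$. Place one worker of unit cost and capacity $n$ at the center of each of the $m^M$ cells of side $1/m$, for $n$ rounds. Choose one center $x^*$ uniformly at random, and let $\mu(x)=(\epsilon-\|x-x^*\|^\alpha)_+$. This function is H\"older with constant $1$. The worker at $x^*$ has ability $\epsilon$ and all others have ability $0$, so $\OPT=n\epsilon$.

Until its first nonzero reward, the algorithm behaves as it would if all rewards were zero. In that run it makes at most $n$ selections, independently of $x^*$. The probability that it ever receives a nonzero reward is thus at most $\epsilon n/m^M\le\rho/4$. After the first such reward it earns at most $n\epsilon$ more in expectation. Its average $\rho$-regret is therefore at least
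\[
\rho n\epsilon-\frac\rho4(1+n\epsilon)\ge\frac{\rho n\epsilon}{2}-1.
\]
Finally, $m\le2(4n/\rho)^{1/(\alpha+M)}$ and $\alpha/(\alpha+M)\le1/2$ give $\epsilon\ge\frac14\rho\,n^{-\alpha/(\alpha+M)}$. This proves (c).

\end{document}
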